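# A Ramp-Rate Limit on Outlet Pressure Regulation for Gas Pipeline Flow near Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the outlet pressure of a gas pipeline can be held at a setpoint from the inlet when the advection term of the isothermal Euler equations is retained. For the linearized model without advection, Rathnayake, Zlotnik, Tokareva and Diagne reject a periodic demand of any frequency exactly. We show that the full equations with Darcy–Weisbach friction impose an explicit limit on how fast the demand may fall. For a periodic demand whose amplitude and period are of order $\varepsilon$, exceeding this limit forces an explicit pressure error of order $\varepsilon$. The bound holds for every entropy solution that eventually stays within $(\log(1/\varepsilon))^{-3}$ of a subsonic equilibrium, whatever the controller knows. Under an explicit condition on the pipe, the limit is sharp: feedforward control exactly rejects small demands that fall more slowly, however fast they rise. Under the same condition, the error bound is asymptotically attained up to a second explicit rate. The example of Rathnayake et al. satisfies the condition.

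## I. Introduction

Transient flow in a gas pipe is described by the isothermal Euler equations with friction. Control studies often omit the advection term $(\rho u^2)_x$, which is small compared with the pressure gradient [1], [2]. Rathnayake et al. [1] linearize the reduced model and apply the backstepping design of [3]. Their Theorem 1 holds the outlet pressure exactly at its setpoint after a finite time. The demand must be small and generated by a known linear system, but its frequency is unrestricted.

With advection retained, prescribed outlet data can be realized by classical solutions when they are small in $C^1$ [4], [5]. Feedback and optimal control of shock-free solutions are treated in [6], [7]. When shocks are allowed, attainable profiles are characterized by one-sided Oleinik inequalities for convex scalar laws [8] and for Temple systems [9]. The results [10]–[12] for other systems, including gas dynamics, concern final states. One-sided decay estimates for systems are known for Glimm–Lax solutions [13] and, in sharp form, for solutions of small total variation [14], [15]. However, a demand with amplitude and period of order $\varepsilon$ is small neither in $C^1$ nor in total variation, and a controller may inject waves much larger than the demand.

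In this paper, we determine how far exact regulation extends to the full equations near equilibrium. A fall in demand must be met by a rarefaction wave from the inlet, and this wave spreads as it travels. Theorem 1 replaces smallness of the derivative in [4], [5] by an explicit one-sided bound. Theorem 2, the main result, bounds the pressure error from below for small, fast periodic demands. It needs no bound on total variation and allows waves of logarithmically small amplitude. Theorem 3 states when the bounds match.

Several ingredients are borrowed. The construction solves the equations sidewise, as in [4], [5], and uses Lax's Riccati argument [16]. The lower bound is guided by the Burgers approximation of small fast waves [17]. It adapts the variational proof of Oleinik's inequality along backward characteristics [18], using the entropies of [19] and the density-weighted mollification familiar from nearly incompressible flows [20]. For Burgers' equation, the passage from one entropy inequality to a Hamilton–Jacobi description appears in [21].

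## II. Preliminaries

Consider a level pipe with length $\ell$, diameter $D$, friction factor $\lambda$ and sound speed $\sigma$. We measure length in units of $\ell$, velocity in units of $\sigma$, and time in units of $\ell/\sigma$. With $\nu=\lambda\ell/(2D)$, the density and velocity satisfy

$$\rho_t+(\rho u)_x=0,\qquad (\rho u)_t+(\rho u^2+\rho)_x=-\nu\rho u|u| \tag{1}$$

for $x\in(0,1)$ and $t>0$, with

$$\rho(t,0)=U(t),\qquad (\rho u)(t,1)=\varphi_{\rm L}+\rho_\star(1)d(t). \tag{2}$$

Here $U$ is the control, $\varphi_{\rm L}$ is the nominal flow, $\rho_\star$ is the equilibrium density, and $d$ is the demand variation. Pressure is proportional to density.

### A. Equilibrium and Critical Rates

The equilibrium Mach number $m=\varphi_{\rm L}/\rho_\star$ satisfies

$$m'=\nu m^3/(1-m^2). \tag{3}$$

**Assumption 1.** *We have $\nu>0$ and $0<m<1$ on $[0,1]$.*

Write $m_0=m(0)$ and $m_1=m(1)$, and define

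$$\alpha_\pm=\frac{\nu m(m\pm2)}{2(1\pm m)^2},\qquad E_\pm(x)=\exp\int_x^1\alpha_\pm=\frac{1\pm m_1}{1\pm m}\Big(\frac m{m_1}\Big)^{3/2}e^{\pm(1/m-1/m_1)}, \tag{4}$$

$$c_\pm=\frac{E_\pm}{2(1\pm m)^2},\qquad \Lambda_\pm=\Big(\int_0^1c_\pm\,dx\Big)^{-1}. \tag{5}$$

The rate $\Lambda_+$ belongs to waves arriving at the outlet, and $\Lambda_-$ to waves leaving it.

### B. Entropy Solutions

An *entropy solution* is a bounded weak solution of (1), with $\rho$ bounded away from zero, that has the following two properties.

First, it has an $L^1_{\rm loc}$ trace at $x=1$ satisfying the outlet condition in (2). Second, it satisfies, in distributions, the energy inequality

$$\partial_t\big(\tfrac12\rho u^2+\rho\ln\rho\big)+\partial_x\big(\tfrac12\rho u^3+\rho u\ln\rho+\rho u\big)\le-\nu\rho|u|^3$$

and, for $0<\xi<1$,

$$\partial_t\eta_\xi+\partial_x\big((u+\xi)\eta_\xi\big)\le-\frac{\xi\nu u|u|}{1-\xi^2}\eta_\xi,\qquad \eta_\xi=\exp\frac{\ln\rho+\xi u}{1-\xi^2}. \tag{6}$$

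These entropies are convex in $(\rho,\rho u)$, so the inequalities follow from the usual entropy condition. Classical solutions satisfy them with equality.

**Remark 1.** Nothing is prescribed at the inlet or at $t=0$. A lower bound for such solutions therefore applies to any control law that produces them, including one that knows the state and all future demand.

### C. Transforming the System into Canonical Form

Let $\tilde\rho=\rho-\rho_\star$, $\tilde u=u-m$, and

$$A=\tilde u+\ln(\rho/\rho_\star),\qquad B=\tilde u-\ln(\rho/\rho_\star),\qquad w=A^2+B^2. \tag{7}$$

Suppose that $|A|,|B|\le\delta$, with $\delta$ small. Unless stated otherwise, constants in $O(\cdot)$ and $\lesssim$ depend only on the pipe and its equilibrium.

Set $F_\pm=\rho\tilde u\pm\tilde\rho$ and $D_\pm=(m\pm1)F_\pm+\rho\tilde u^2$. Add $\pm1-m$ times the mass equation to the momentum equation and subtract the equilibrium. This gives

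$$\partial_tF_\pm+\partial_xD_\pm=-\nu(\rho u^2-\rho_\star m^2)-m'(\rho u-\varphi_{\rm L}). \tag{8}$$

We have $F_+=\rho_\star A+O(w)$ and $F_-=\rho_\star B+O(w)$. Hence the right side of (8) is a linear combination of $D_+$ and $D_-$, up to $O(w)$.

The relative energy and its flux are

$$\begin{aligned}H&=\tfrac12\rho\tilde u^2+\rho\ln(\rho/\rho_\star)-\tilde\rho=\tfrac{\rho_\star}4(A^2+B^2)+O(\delta w),\\ G&=uH+\tilde\rho\tilde u=\tfrac{\rho_\star}4\big((1+m)A^2-(1-m)B^2\big)+O(\delta w).\end{aligned} \tag{9}$$

The energy inequality and (1) give $H_t+G_x\le-\rho\tilde u^2(m'+\nu(u+m))$. Thus $\mu:=-H_t-G_x$ is a nonnegative measure.

Now use the coordinates $(x,s)$, where $s=t+\int_x^1(1+m)^{-1}$. An expression $F_t+D_x$ becomes $D_x+(F-D/(1+m))_s$. Define

$$a=\frac{D_++G/2}{\rho_\star(1+m)E_+}=\frac A{E_+}+O(w),\qquad b=\frac{D_-}{\rho_\star(m-1)}=B+O(w).$$

Then $w$ is comparable to $a^2+b^2$. With $c=c_+$, $q=-1/(2(1+m)^2)$ and $\gamma=2/(1-m^2)$, we obtain

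$$a_x+f_s=kb+O(w+\mu),\qquad f=-\tfrac c2a^2+qab+O(\delta w), \tag{10}$$

$$b_x+(-\gamma b+r_1)_s=r_2, \tag{11}$$

$$G_x+\Big(\frac{\rho_\star b^2}{2(1+m)}+O(\delta w)\Big)_s=-\mu, \tag{12}$$

$$\frac1{1+u}-\frac1{1+m}=-ca+qb+O(w). \tag{13}$$

Here $k(x)$ is smooth, $r_1=O(w)$, and $r_2$ is a linear combination of $D_\pm$ up to $O(w)$.

Two cancellations occur in (10). The term $G/2$ removes $B^2$ from the flux, whose quadratic part is $[B^2-(A+B)^2]/(4(1+m)^2E_+)$. The factor $E_+$ removes $A$ from the source, since by (3) its coefficient is

$$E_+^{-1}\Big[-(1+m)\alpha_++m'\Big(\frac1m-\frac1{1+m}-\frac12\Big)+\alpha_+\Big]=0.$$

### D. Problem Formulation

A solution is *$\delta$-close* if $|A|,|B|\le\delta$ almost everywhere for all large $t$. Its relative outlet pressure error and its ultimate error are

$$y(t)=\frac{\rho(t,1)}{\rho_\star(1)}-1,\qquad J=\lim_{T\to\infty}\|y\|_{L^\infty(T,\infty)}.$$

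We seek the smallest possible $J$. The answer involves

$$\Delta_L(d)=\tfrac12\sup_{t_1\le t_2}\big[d(t_1)-d(t_2)-L(t_2-t_1)\big],\qquad \Delta=\Delta_{\Lambda_+}. \tag{14}$$

Thus $\Delta(d)>0$ exactly when $d$ somewhere falls faster than $\Lambda_+$. For continuous periodic $d$, the supremum is attained with $t_2-t_1$ at most one period.

## III. Limits to the Regulation of Outlet Density

### A. When the outlet flow falls slowly

Let $C_b^2$ denote the $C^2$ functions on $\mathbb R$ that are bounded together with their first two derivatives.

**Lemma 1.** *Let $0<L_\pm<\Lambda_\pm$. There is $\varepsilon_0>0$, depending also on $L_\pm$, with the following property. Suppose that outlet data $(\rho,u)(\cdot,1)\in C_b^2$ satisfy*

$$|A|,|B|\le\varepsilon\le\varepsilon_0,\qquad A_t\ge-L_+,\qquad B_t\ge-L_-.$$

*Then (1) has a classical solution on $\mathbb R\times[0,1]$ with these data, and $A,B=O(\varepsilon)$.*

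**Proof.** We solve from $x=1$ towards $x=0$, writing (1) as

$$\Big(\partial_x+\frac{\partial_t}{u\pm1}\Big)(u\pm\ln\rho)=-\frac{\nu u^2}{u\pm1}. \tag{15}$$

A $C^2$ solution exists locally. It continues while the state stays in a compact subsonic set and its first derivatives stay bounded [22]. Subtracting the equilibrium and applying Gronwall's inequality gives $A,B=O(\varepsilon)$. It remains to bound $P_+=A_t$ and $P_-=B_t$.

Let a prime denote $d/dx$ along a characteristic of the family $\pm$. From (15),

$$P_\pm'=\frac{(P_\pm-\nu u(u\pm2))(P_++P_-)}{2(1\pm u)^2},\qquad P_\mp=\pm\big((1-u^2)u'-\nu u^3\big). \tag{16}$$

By (3), $P_\mp=\pm(1-u^2)\tilde u'+O(\varepsilon)$. After substitution, the terms containing $\tilde u'$ have the form $(f_1P_\pm+f_0)\tilde u'$, with $f_0,f_1$ smooth in $(x,\tilde u)$. Integrating at fixed $x$, put

$$I_1=\int_0^{\tilde u}f_1,\qquad Q=e^{-I_1}P_\pm-\int_0^{\tilde u}e^{-I_1}f_0.$$

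Both integrals and their partial $x$-derivatives are $O(\varepsilon)$. The terms containing $\tilde u'$ cancel in $Q'$, leaving

$$Q'=\frac{Q^2}{2(1\pm m)^2}-\alpha_\pm Q+O(\varepsilon)(1+Q^2).$$

Large positive values of $Q$ decrease as $x$ decreases, so $Q$ is bounded above. Without the last term, the solution with $Q(1)=-L_\pm$ is

$$-E_\pm(x)\Big/\Big(L_\pm^{-1}-\int_x^1c_\pm\Big).$$

It is finite on $[0,1]$ because $L_\pm<\Lambda_\pm$. Comparison and continuous dependence therefore bound $Q$ below for small $\varepsilon$. ∎

**Theorem 1.** *Let $0<L<\min(\Lambda_+,\Lambda_-)$. There is $\varepsilon_0>0$ such that every demand $d\in C_b^2$ with $|d|\le\varepsilon\le\varepsilon_0$ and $d'\ge-L$ admits a control and a classical solution with*

$$\rho(t,1)\equiv\rho_\star(1),\qquad A,B=O(\varepsilon).$$

*If $d=0$ for $t\le1$, the solution is at equilibrium at $t=0$.*

**Proof.** Apply Lemma 1 with $A=B=d$ at the outlet, and set $U=\rho(\cdot,0)$. The last claim follows from finite propagation, since downstream waves cross the pipe in time less than one. ∎

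### B. When the outlet flow falls quickly

**Theorem 2.** *There are $\delta_0,C>0$, depending only on the pipe and its equilibrium, with the following property. Let*

$$\exp(-\delta^{-1/3})\le\varepsilon\le\delta\le\delta_0.$$

*Let $d$ be $L$-Lipschitz and periodic, with period $P\le\varepsilon$ and $|d|\le\varepsilon$. Then every $\delta$-close entropy solution satisfies*

$$J\ge\frac{\Delta(d)}{1-m_1}-C(1+L)\,\delta^{1/8}\varepsilon. \tag{17}$$

**Proof.** There are five parts: I) a corrector for the upstream wave; II) backward characteristics; III) a variational inequality at the outlet; IV) a mean-square bound in the pipe; and V) the error bound.

We may assume $J<\Delta(d)/(1-m_1)$. Since $\Delta(d)\le\varepsilon$, the outlet values of $A$ and $B$ are then $O(\varepsilon)$ for large times, and

$$a(1,s)=d(s)+(1-m_1)y(s)+O(\varepsilon^2). \tag{18}$$

Fix $T\ge\varepsilon^{-2}$ so large that these bounds, $\delta$-closeness, and $|y|\le J+\varepsilon^2$ hold for $t\ge T/2$. Let $\langle\cdot\rangle$ be the mean over $s\in[T,2T]$. Moving the ends of this interval by a bounded amount changes the quadratic means below by $O(\delta^2\varepsilon^2)$, which we absorb. Put

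$$\mathcal E(x)=\langle w(x,\cdot)\rangle,\qquad N(x)=\int_x^1\mathcal E.$$

Fix a Lebesgue point $x_0\in(0,\frac12)$ of the solution, viewed as a function of $x$ with values in $L^1_{\rm loc}$. Unmarked $x$-integrals run over $[x_0,1]$, and $\mathcal E,N$ without arguments are evaluated at $x_0$.

By (12), $\mu$ has mass $O(\delta^2)$ on each strip of unit width in $s$. Averaging (12), integrating up to the outlet, and using (9) also gives

$$\int\langle\mu\rangle\lesssim\mathcal E+\varepsilon^2,\qquad \langle b^2\rangle\lesssim\langle a^2\rangle+\varepsilon^2\quad\text{for a.e. }x. \tag{19}$$

*I) A corrector for the upstream wave*

Fix a large constant $K$ depending only on the equilibrium. For $z\in[T,2T]$, let

$$W(z)=\int\!\!\int_{|s-z|\le K}w\,ds\,dx,\qquad \beta(z)^2=\varepsilon^2+\delta W(z).$$

Since $W\lesssim\delta^2$, we have $W\lesssim\beta$. We claim that

$$\Big|\int_ID_\pm(x,s)\,ds\Big|\lesssim\beta(z)\quad\text{for } x\ge x_0\text{ and all intervals }I\subset[z-2,z+2]. \tag{20}$$

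Let $\Phi(x)$ be the supremum of the left side over both signs and all intervals contained in $|s-z|\le2+(x-x_0)\max\gamma$. Transport such an interval to the outlet along the curves $dt/dx=1/(m\pm1)$. It stays in this cone, and the flux of (8) across its sides is $O(w)$.

Given $l>0$, we can move each endpoint inward by at most $l$ so that the integral of $w$ along its side is $O(W/l)$. This changes the integral of $D_\pm$ by $O(\delta l)$. Intervals shorter than $2l$ contribute only $O(\delta l)$. Integrating (8) yields

$$\Phi(x)\lesssim\varepsilon+\delta l+W/l+W+\int_x^1\Phi.$$

Optimizing in $l$ and applying Gronwall's inequality proves (20).

For a function $\phi$ of $s$, write

$$\mathcal K\phi(s)=\int_0^1(1-\tau)\phi(s-\tau)\,d\tau,\qquad \bar\phi(s)=\int_0^1\phi(s-\tau)\,d\tau,$$

so that $(\mathcal K\phi)_s=\phi-\bar\phi$. Set

$$Y=\mathcal Kb/\gamma,\qquad Z=-\bar b+(\bar r_1+\mathcal Kr_2)/\gamma+(1/\gamma)'\mathcal Kb.$$

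Equation (11) gives

$$Y_x=b+Z+O(w),\qquad Y,\ Z,\ Y_s,\ Z_s=O(\delta). \tag{21}$$

By (20), for $|s-z|\le1$,

$$|Y|\lesssim\beta(z),\qquad |Z(x,s)|\lesssim\beta(z)+\int_{|s'-z|\le2}w(x,s')\,ds'. \tag{22}$$

The $x$-integral of the last bound is $O(\beta)$.

*II) Backward characteristics*

Take $\xi=1-\delta\varepsilon$ and $n=(u+\xi)\eta_\xi$. By (6) and (13),

$$n_x+(nv)_s\le0,\qquad v:=\frac1{u+\xi}-\frac1{1+m}=-ca+qb+O(w+\delta\varepsilon). \tag{23}$$

Mollify (10), (12), (21) and the inequality in (23). Use a nonnegative kernel that averages over smaller values of $x$, so that the results are smooth on $x_0\le x\le1$. Redefine $v$ as the mollification of $nv$ divided by that of $n$, and keep the same symbols for all mollified quantities.

The uniform $O(\delta)$ bounds are preserved. The other pointwise relations, including the comparability of $w$ and $a^2+b^2$, hold up to *negligible* terms. By this we mean terms that stay bounded and tend to zero in $L^1_{\rm loc}$ as the kernel shrinks. The same holds on the lines $x=x_0$ and $x=1$.

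Let $S_0(x;z)$ solve $S_0'=v(x,S_0)$ with $S_0(1;z)=z$. By (23), the product $n(x,S_0)\,\partial_zS_0$ is nonincreasing in $x$. Therefore

$$\partial_zS_0\ge\inf n/\sup n>0,$$

uniformly in the kernel. Consequently, the integral of a negligible term along $S_0$ is a negligible function of $z$.

Let $\Lambda_0=(\int c)^{-1}$, $\chi(x)=\Lambda_0\int_{x_0}^xc$, and $\theta=s-qY$. Since $\theta_s=1+O(\delta)$, for $|h|\le\delta$ we can define a curve $S_h$ by

$$\theta(x,S_h)=\theta(x,S_0)+h\chi(x).$$

Then

$$S_h-S_0=h\chi\,(1+O(\delta)),\qquad S_h'=O(\delta),\qquad |S_h-z|\le K\delta.$$

Also $\partial_zS_h=(1+O(\delta))\partial_zS_0$, so negligible terms remain negligible along $S_h$.

We will use only finitely many values of $h$, and will integrate in $z$ before shrinking the kernel. We therefore omit negligible terms from now on.

*III) A variational inequality at the outlet*

A subscript $h$ denotes evaluation on $S_h$. Define

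$$M(z)=\int_{|s-z|\le K\delta}\Big[w(x_0,s)+w(1,s)+\int(w+\mu)\,dx\Big]ds,$$

$$r(z)^2=\beta^2+M+\int w(x,z)\,dx+\int w_0\,dx,\qquad R(z)=\delta r^2+M.$$

Note that $R\lesssim\delta^2$ and $\int|S_0'|^2\lesssim r^2$.

Put $p_h=S_h'-qb_h$. By (21), $\theta_x=-qb-(qZ+q'Y)+O(w)$, and the term in parentheses is $O(\delta)$-Lipschitz in $s$. Differentiating the definition of $S_h$ thus gives

$$p_h=p_0+h\chi'+O\big(\delta(\sqrt{w_0}+\sqrt{w_h}+|h|+\varepsilon)\big). \tag{24}$$

Integrating (12) between $S_h$ and the line $s=z$ gives

$$\int b_h^2\lesssim\int w(x,z)\,dx+M+\delta\int w_h. \tag{25}$$

The flux of (10) across $S_h$ is

$$f_h-S_h'a_h=\frac{p_h^2-(ca_h+p_h)^2}{2c}+O(\delta w_h). \tag{26}$$

Let $Q_h=\int(ca_h+p_h)^2/(2c)\ge0$. Equation (23) gives $Q_0=O(\delta r^2)$. Equations (24) and (25) give

$$\int w_h\lesssim Q_h+h^2+r^2. \tag{27}$$

Next consider the source $kb$. With $V=kY$ and $\tilde Z=k'Y+kZ$, we have $kb=V_x-\tilde Z+O(w)$. Moreover,

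$$\int_{S_0}^{S_h}V_x\,ds=\frac d{dx}\int_{S_0}^{S_h}(V-V_0)\,ds+V_0'\,(S_h-S_0)-(V_h-V_0)S_h'.$$

Both $V$ and $\tilde Z$ are $O(\delta)$-Lipschitz in $s$, and $\int(|V_0'|+|\tilde Z_0|)\lesssim r$. Hence

$$\int\!\!\int_{S_0}^{S_h}kb=h\int\chi\,(V_0'-\tilde Z_0)+O\Big(\delta h^2+R+\delta\int w_h\Big). \tag{28}$$

Integration by parts and (22) show that the coefficient of $h$ is $O(\beta)$.

Now integrate (10) between $S_0$ and $S_h$, which meet at $x_0$. Replacing $S_h(1)$ by $z+h$ costs $O(\delta|h|\varepsilon)$. Using (24), (26), (28) and $\chi'=\Lambda_0c$, we obtain

$$\int_z^{z+h}a(1,s)\,ds=Q_h+\kappa h-\tfrac12\Lambda_0h^2+O\Big(\delta h^2+R+\delta\int w_h\Big),$$

where $\kappa(z)=-\Lambda_0\int p_0+O(\beta)$ does not depend on $h$. By (27), $Q_h$ absorbs its own contribution to the error when $\delta$ is small. Therefore

$$\int_z^{z+h}a(1,s)\,ds\ge\kappa h-\tfrac12\Lambda_0h^2-C(\delta h^2+R). \tag{29}$$

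*IV) A mean-square bound in the pipe*

So far the waves in the pipe may have size $\delta\gg\varepsilon$. We show that the small outlet data rule this out, on average, away from the inlet.

The left side of (29) is $O(\varepsilon|h|)$. Among the numbers $\pm2^i\varepsilon$, $i\ge0$, of modulus at most $\delta$, choose $h$ with the sign of $\kappa$ and with modulus comparable to $\varepsilon+\sqrt R$. This gives $|\kappa|\lesssim\varepsilon+\sqrt R$.

By (21) and (22), $\int qb_0=O(\beta+\delta r)$. Since $S_0'=p_0+qb_0$, it follows that

$$|z-S_0(x_0)|\lesssim\beta+\sqrt R. \tag{30}$$

Integrate (10) between $S_0$ and the line $s=z$. The total flux across $S_0$ is $\int ca_0^2/2+O(\delta r^2)$. The source contributes $O(\beta r+M)$, by (22) and the identity

$$\int_z^{S_0}V_x\,ds=\frac d{dx}\int_z^{S_0}V\,ds-V_0S_0'.$$

Let $a^*$ be the Hardy–Littlewood maximal function of $a(x_0,\cdot)$ over radii at most one. Using (30) on the side $x=x_0$, we find

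$$\int\frac c2a_0^2+\int\Big(\frac c2a^2-qab\Big)(x,z)\,dx\lesssim(\beta+\sqrt R)\,a^*(z)+\beta r+R. \tag{31}$$

We average this inequality over $z\in[T,2T]$. Put

$$X=\Big\langle\int w_0\Big\rangle,\qquad \omega^2=\varepsilon^2+\delta(X+N+\mathcal E).$$

Fubini's theorem, (19), and the $L^2$ maximal inequality give

$$\langle R\rangle\lesssim\delta(X+N+\mathcal E+\varepsilon^2),\qquad \langle\beta^2\rangle\lesssim\omega^2, \tag{32}$$

as well as $\langle r^2\rangle\lesssim X+N+\omega^2$ and $\langle(a^*)^2\rangle\lesssim\mathcal E+\varepsilon^2$.

For the cross term in (31), equations (10) and (21) give

$$ab=(aY)_x+(fY)_s-aZ-kbY+O\big(\delta(w+\mu)\big).$$

Multiply by $q$, integrate, and use (19) and (22). The result is

$$\Big|\int q\langle ab\rangle\Big|\lesssim\omega(\sqrt{\mathcal E}+\sqrt N)+\omega^2.$$

Thus (31) controls the contribution of $a^2$ to both $X$ and $N$. The contribution of $b^2$ is then controlled by (19) and by (25) with $h=0$. Altogether,

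$$X+N\lesssim\omega\big(\sqrt{\mathcal E}+\sqrt{X+N}\big)+\omega^2.$$

By Young's inequality, for small $\delta$,

$$X+N\lesssim\sqrt\delta\,\mathcal E+\varepsilon^2/\sqrt\delta. \tag{33}$$

Let the kernel shrink. The bound on $N$ holds for almost every $x_0\in(0,\frac12)$, and $N'=-\mathcal E$. Integrating this differential inequality gives

$$N(x)\lesssim\varepsilon^2/\sqrt\delta+e^{-x/(C\sqrt\delta)},\qquad 0<x<\tfrac12.$$

Put $\zeta=\delta^{1/8}$. At $x=\zeta$, the exponential is at most $\exp(-2\delta^{-1/3})\le\varepsilon^2$ for small $\delta$. We can therefore choose $x_0\in(\zeta,2\zeta)$ with $\mathcal E\lesssim\varepsilon^2\delta^{-5/8}$. For this choice, (32) and (33) give

$$\langle R\rangle\lesssim\zeta^3\varepsilon^2,\qquad \Lambda_0\le\Lambda_++C\zeta. \tag{34}$$

*V) The error bound*

Take $h=\zeta\varepsilon$, and let $\hat a$ be the convolution of $a(1,\cdot)$ with $h^{-2}(h-|s|)_+$. Adding (29) for $h$ and $-h$ eliminates $\kappa$:

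$$\hat a'(z)\ge-\Lambda_0-C\big(\delta+R(z)/h^2\big).$$

Let $[t_1,t_2]$ attain the supremum in (14), with length at most $P$. At least $T/(2P)$ of its translates by multiples of $P$ lie in $[T,2T]$, and their interiors are disjoint. One of them, again denoted $[t_1,t_2]$, satisfies $\int_{t_1}^{t_2}R\le2P\langle R\rangle$. By (34),

$$\hat a(t_1)-\hat a(t_2)\le\Lambda_+(t_2-t_1)+C\zeta\varepsilon.$$

There are finitely many translates, so this passes to the unmollified solution along a subsequence. By (18), the left side is at least

$$d(t_1)-d(t_2)-2Lh-2(1-m_1)J-C\varepsilon^2.$$

Combining the two bounds proves (17). ∎

### C. The optimal error

Fix a smooth periodic function $g$, and let $d(t)=\varepsilon g(t/\varepsilon)$. Let $J_\star(\varepsilon)$ be the infimum of $J$ over all entropy solutions that are $(\log(1/\varepsilon))^{-3}$-close. Define

$$\Lambda_\star=\tfrac12\big[(1+m_1)\Lambda_++(1-m_1)\Lambda_-\big].$$

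**Theorem 3.** *For every such $g$,*

$$\liminf_{\varepsilon\to0}\frac{J_\star(\varepsilon)}\varepsilon\ge\frac{\Delta(g)}{1-m_1}.$$

*If $\Lambda_+\le\Lambda_-$ and $\min g'>-\Lambda_\star$, the limit exists and equals the right side. It is then approached by classical solutions.*

**Proof.** We have $\Delta(d)=\varepsilon\Delta(g)$. For the lower bound, apply Theorem 2 with $\delta=(\log(1/\varepsilon))^{-3}$ and with $\varepsilon$ replaced by a sufficiently large fixed multiple of itself.

For the upper bound, take $L<\Lambda_+$ so close to $\Lambda_+$ that $2\min g'+(1+m_1)L>-(1-m_1)\Lambda_-$. Define

$$\hat g(t)=\sup_{t'\le t}\big[g(t')-L(t-t')\big],\qquad \psi=\frac{\hat g-g-\Delta_L(g)}{1-m_1}.$$

These functions are periodic and Lipschitz. Since $0\le\hat g-g\le2\Delta_L(g)$, we have $|\psi|\le\Delta_L(g)/(1-m_1)$.

Almost everywhere, either $\hat g'=g'\ge-L$ or $\hat g'=-L$. Hence the functions

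$$g'+(1-m_1)\psi'=\hat g',\qquad g'-(1+m_1)\psi'=\frac{2g'-(1+m_1)\hat g'}{1-m_1}$$

exceed $-\Lambda_+$ and $-\Lambda_-$, respectively, by a positive margin. A sufficiently fine mollification of $\psi$ preserves these properties.

Prescribe $y(t)=\varepsilon\psi(t/\varepsilon)$, so that $u(t,1)=(m_1+d)/(1+y)$. The outlet values of $A_t$ and $B_t$ differ from the two functions above by terms that tend uniformly to zero with $\varepsilon$. For small $\varepsilon$, Lemma 1 gives a classical solution with amplitude of order $\varepsilon$ and

$$J\le\varepsilon\Delta_L(g)/(1-m_1).$$

Letting $L\uparrow\Lambda_+$ completes the proof. ∎

**Remark 2.** The sinusoid $d=\varepsilon\sin(\Omega t/\varepsilon)$ is generated by a two-dimensional linear system, as allowed in [1]. Suppose $\Lambda_+\le\Lambda_-$. For $0<\Omega<\Lambda_+$ and small $\varepsilon$, Theorem 1 gives $J_\star=0$. For $\Lambda_+<\Omega<\Lambda_\star$, maximizing in (14) gives

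$$\lim_{\varepsilon\to0}\frac{J_\star(\varepsilon)}\varepsilon=\frac{\sqrt{1-\vartheta^2}-\vartheta\arccos\vartheta}{1-m_1},\qquad \vartheta=\frac{\Lambda_+}\Omega.$$

The right side remains a lower bound for all larger $\Omega$. As $\Omega\to\infty$, it tends to $1/(1-m_1)$. By (18), this is the error when no compensating wave reaches the outlet.

## IV. Numerical Example

We evaluate the rates for the pipe in [1]. Since $c_\pm=-E_\pm'/(\nu m(m\pm2))$ and $m$ is increasing,

$$\frac{\nu m_0(2+m_0)}{E_+(0)-1}\le\Lambda_+\le\frac{\nu m_1(2+m_1)}{E_+(0)-1},\qquad \Lambda_-\ge\nu m_0(2-m_0).$$

The parameters are $\lambda=0.011$, $\sigma=378$ m/s, $D=0.5$ m and $\ell=25$ km, with nominal flow $289$ kg/m²/s and inlet density $46$ kg/m³. They give $\nu=275$, $m_0\approx0.01662$, $m_1\approx0.01805$ and $E_+(0)\approx103.4$. Hence

$$0.090\le\Lambda_+\le0.098,\qquad \Lambda_->9,\qquad \Lambda_\star>45\Lambda_+.$$

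In particular, $\Lambda_+\le\Lambda_-$. The limit corresponds to a fall of between 7.5% and 8.2% of the nominal flow per second.

At the demand amplitude simulated in [1], this rate is reached at a period of 7 to 8 seconds, so the six-hour cycle used there lies far below it. These figures evaluate the asymptotic threshold only. We have not computed $\varepsilon_0$, $\delta_0$ or $C$.

## V. Conclusions

Near a subsonic equilibrium, advection limits how fast a small periodic demand may fall if the outlet pressure is to stay constant. Above the rate $\Lambda_+$, an error proportional to the demand amplitude remains, even with shocks and perfect preview. When $\Lambda_+\le\Lambda_-$, this rate is sharp, and the optimal error is known to leading order for fall rates below $\Lambda_\star$.

Three questions remain open here: whether the lower bound holds in a neighborhood of fixed size, whether it is attained beyond $\Lambda_\star$, and whether output feedback from an unknown initial state can match our feedforward controls.
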